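# Shortest causal experiments for linear descriptor systems: a logarithmic gap in Willems' fundamental lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noise-free samples guarantee that a Hankel matrix of depth $L$ spans the behavior of an unknown descriptor system, if the input is chosen deterministically from the outputs available so far. The system is regular and R-controllable, with $n$ states, $m$ inputs and nilpotency index $s\le n/2$, and its state can be reconstructed from $L-1$ samples. Let $\Lambda=\max\{1,\ln(s\min\{m,n\}/n)\}$. We prove that every strategy needs $(n-s)(\Lambda-\ln\Lambda-12)$ samples in the worst case, even if all states are algebraic. We also give a strategy that needs at most $n\Lambda+O(\sqrt{ns}\,\Lambda+n+mL)$ samples. Hence the shortest length is asymptotic to $n\Lambda$ whenever $\Lambda\to\infty$, $s=o(n)$ and $mL=o(n\Lambda)$. Unlike for explicit systems, it can exceed the rank of the Hankel matrix by an unbounded factor.

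## I. Introduction

Willems' fundamental lemma [1] describes a controllable linear time-invariant (LTI) system by the Hankel matrix of one trajectory. For explicit systems the required length is well understood. An input fixed in advance must be persistently exciting of order $n+L$ [2], which takes $(m+1)(n+L)-1$ samples. If the input may react to the measurements and $L$ exceeds the lag, van Waarde [3] showed that $n+(m+1)L-1$ samples suffice. Every column of the Hankel matrix then raises its rank. This approach leads to shortest identification experiments [4]. Recent designs for noisy data can be found in [5], [6].

For descriptor systems, Schmitz, Faulwasser and Worthmann [7] proved that excitation of order $L+q+s-1$ suffices, where $q$ is the number of dynamic states. They concluded that algebraic constraints reduce the data demand. Building on [8], Zhang et al. [9] replaced $q$ by the degree of the minimal polynomial of the dynamic part. In the worst case both results use on the order of $m(L+q+s)$ samples, although the Hankel matrix has rank at most $mL+n$. The designs of [3], [4] do not apply directly, because the output at time $t$ may depend on the input at time $t+s-1$. We know of no published result that determines how far the length can be reduced.

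In this paper we determine the shortest worst-case length for systems whose state can be reconstructed from $L-1$ samples. Under the size restrictions of Corollary 4 we obtain its order, and in the regime stated in the abstract also its leading constant. The leading term is $n\Lambda$ and does not depend on $q$. In this regime an algebraic state is therefore as expensive as a dynamic one, and both cost a factor $\Lambda$ more than a state of an explicit system.

The closest earlier lower bound is that of [2], which builds a system from one linear relation satisfied by a given input. Against an adaptive strategy we have to maintain many relations at once. We start from an overdetermined descriptor system and delete equations as the inputs arrive. The tools are minimal polynomial bases [10] and a successive elimination of residuals, similar in spirit to [11]. Our upper bound adapts the rank-increasing and invariant-subspace arguments of [3].

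Section II fixes the system class and the notion of an experiment. Section III states the main theorem and proves the lower bound. Section IV presents the strategy and an example, and Section V concludes the paper.

**Notation:** We write $[a:b]$ for the integers from $a$ to $b$, and $\mathbf f_{[a,b]}$ for the stacked vector of $f(a),\dots,f(b)$. The Hankel matrix $H_L(\mathbf f_{[0,T-1]})$ has the columns $\mathbf f_{[t,t+L-1]}$, $t\in[0:T-L]$. Polynomials are real, their variable is $\zeta$, and $\deg 0=-\infty$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Basics of Descriptor Systems and Experiments

Consider the system
$$Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad t\in\mathbb N_0,\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Let it be regular, i.e., $\det(\lambda E-A)\not\equiv0$. Invertible transformations of states and equations give the quasi-Weierstraß form [12], [13]
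$$z_1(t+1)=A_1z_1(t)+B_1u(t),\qquad Nz_2(t+1)=z_2(t)+B_2u(t).\tag{2}$$
Here $z_1(t)\in\mathbb R^q$ is the dynamic state, $z_2(t)\in\mathbb R^{n-q}$ is the algebraic state, and $N$ is nilpotent of index $s$. Each input and each $z_1(0)$ determine one trajectory, with
$$z_2(t)=-\sum_{i=0}^{s-1}N^iB_2u(t+i).\tag{3}$$
The system is *R-controllable* if $[\lambda E-A\;\;B]$ has full row rank for all $\lambda\in\mathbb C$. This is equivalent to controllability of $(A_1,B_1)$ [12].

Throughout, we fix integers
$$m\ge1,\qquad L\ge2,\qquad 1\le s\le n/2,\qquad 0\le q\le n-s.\tag{4}$$
Let $\Sigma$ be the class of regular, R-controllable systems with these values of $n,m,q,s$, any number of outputs, and the following property.

**(O)** If $u$ and $y$ vanish on $[0:L-2]$ along a trajectory, then so does $x$.

Property (O) holds, for instance, if $C$ is invertible.

Put $w=(u,y)$ and call $w_t\doteq\mathbf w_{[t,t+L-1]}$ a *window*. The space $W$ of all windows is the manifest behavior $\mathfrak B_{\rm m}[0,L-1]$ of [7]. The window $w_0$ is determined by its inputs, $z_1(0)$ and $z_2(L-1)$. Hence
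$$mL\le\dim W\le mL+n.\tag{5}$$

By (3), the inputs up to time $t-1$ determine the outputs up to time $t-s$, but in general no later ones. This motivates the next definition.

**Definition 1 (Causal experiments).** A *strategy* is a deterministic rule that selects $u(t)$ as a function of $y(0),\dots,y(t-s)$. We denote by $T^\star$ the least $T$ for which some strategy achieves
$$\operatorname{im}H_L(\mathbf w_{[0,T-1]})=W$$
for every system in $\Sigma$ and every $z_1(0)$. $\square$

**Remark 2 (Scope of the model).** As in [3], [7], the data are exact and success must be certain. We make no claim about almost sure success of random inputs. In the systems used for our lower bound, every entry of $y(t)$ depends on $u(t+s-1)$, so no output channel could be read earlier than Definition 1 allows. $\square$

## III. The Length of the Shortest Experiment

The fundamental lemma of [7] yields $T^\star=O(m(L+q+s))$. Our main result is expressed in terms of
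$$\Lambda\doteq\max\Bigl\{1,\ \ln\frac{s\min\{m,n\}}{n}\Bigr\}.$$

**Theorem 3 (Shortest causal experiments).** Under (4), the class $\Sigma$ satisfies
$$(n-s)(\Lambda-\ln\Lambda-12)\ \le\ T^\star\ \le\ n\Lambda+O\bigl(\sqrt{ns}\,\Lambda+n+mL\bigr).$$

**Corollary 4 (Order and leading constant).** Assume (4).

(a) If $n-q\le ms$, then $T^\star=\Theta(n\Lambda+mL)$.

(b) If $\Lambda\to\infty$, $s/n\to0$ and $mL/(n\Lambda)\to0$, then $T^\star/(n\Lambda)\to1$, uniformly in $q$.

*Proof.* Part (b) and the upper bound in (a) are immediate. If $n-q\le ms$, choose $C=I$ and let $N$ consist of at most $m$ Jordan blocks, each controlled by its own input. Then $x(0)$ is arbitrary, so $T^\star\ge\dim W\ge\max\{n,mL\}$. Theorem 3 also gives $T^\star\ge n\Lambda/4-12n$. Together these bounds prove (a). $\blacksquare$

The condition in (a) is natural, since (3) confines $z_2$ to a subspace of dimension at most $ms$. The rest of this section proves the lower bound of Theorem 3.

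### A. Deleting an equation

Let $k=(k_1,\dots,k_c)$ be a possibly empty list of positive integers with sum $|k|$. Define the spaces of polynomial columns
$$\mathcal X(k)\doteq\{g\mid \deg g_i<k_i\text{ for all }i\},\qquad \mathcal E(k)\doteq\{g\mid\deg g_i\le k_i\text{ for all }i\}.$$
Given a matrix $R$ with $m$ columns in $\mathcal E(k)$, consider
$$\zeta g(t+1)=g(t)+Ru(t),\qquad g(t)\in\mathcal X(k).\tag{6}$$
Comparing coefficients, this is a descriptor system with $|k|$ states and $|k|+c$ equations. We call its $i$th row a *chain* of length $k_i$. It is an overdetermined Kronecker block.

For a polynomial row $a$, put $\deg_ka\doteq\max_i(\deg a_i+k_i)$ and $\mathcal A_j(k)\doteq\{a\mid\deg_ka<j\}$. Then
$$\sum_i\min\{j,k_i\}=cj-\dim\mathcal A_j(k).\tag{7}$$
Every submodule of $\mathbb R[\zeta]^{1\times c}$ has a basis $M_1,M_2,\dots$ with the predictable degree property
$$\deg_k\sum_b\phi_bM_b=\max_b\,(\deg\phi_b+\deg_kM_b)\quad\text{for all }\phi_b\in\mathbb R[\zeta].\tag{8}$$
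This is the existence of row-reduced bases [10], [14, Sec. 6.3], applied after multiplying column $i$ by $\zeta^{k_i}$.

**Lemma 5 (Deletion along a column).** Let $0\ne f\in\mathcal E(k)$. There are a list $k'$ with $c-1$ entries and a polynomial matrix $M$, whose rows satisfy $M_bf=0$ and $\deg_kM_b=k'_b$, such that the following holds.

(a) The number $\nu\doteq|k|-|k'|$ lies in $[0:\max_ik_i]$, and for all $j\ge1$,
$$\sum_i\min\{j,k_i\}-\sum_b\min\{j,k'_b\}=\delta_j\doteq j-\dim\mathcal A_j(k)f.$$

(b) After invertible transformations and the omission of one scalar equation, (6) splits into two parts. The first has the form (6) with list $k'$, state $Mg$ and matrix $MR$. The second is a regular system with $\nu$ states, of which any prescribed number is dynamic.

*Proof.* Let the rows of $M$ be a basis of $\{a\mid af=0\}$ satisfying (8), and let $k'_b\doteq\deg_kM_b$. By (8), $\dim\mathcal A_j(k')=\dim\mathcal A_j(k)-\dim\mathcal A_j(k)f$. With (7) this gives the identity in (a).

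Let $f^0$ be $f$ divided by the greatest common divisor of its entries, and put $\nu_0\doteq\min_i(k_i-\deg f^0_i)\in[0:\max_ik_i]$. All elements of $\mathcal A_j(k)f^0$ have degree less than $j-\nu_0$. Taking $j$ large in the identity shows $\nu\ge\nu_0$.

Choose a polynomial row $a$ with $af^0=1$. For $\nu_1\in[0:\nu_0]$ set $\chi\doteq(\zeta-1)^{\nu_1}\zeta^{\nu_0-\nu_1}$ and
$$\pi(g)\doteq(Mg,\ ag\bmod\chi).$$
The polynomial columns annihilated by $M$ are the polynomial multiples of $f^0$. Thus $\pi$ is injective on $\mathcal X(k)$, and its kernel in $\mathcal E(k)$ is the line spanned by $\chi f^0$.

Now $\pi$ maps $\mathcal X(k)$ into $\mathcal X(k')\times\mathbb R[\zeta]/(\chi)$, whose dimension is $|k'|+\nu_0\le|k|$. Hence this map is bijective and $\nu=\nu_0$. Counting dimensions again, $\pi$ maps $\mathcal E(k)$ onto $\mathcal E(k')\times\mathbb R[\zeta]/(\chi)$.

Applying $\pi$ to (6) therefore omits exactly one scalar equation. What remains are the chains for $Mg$ and, with $\xi=ag\bmod\chi$, the regular system
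$$\zeta\xi(t+1)=\xi(t)+aRu(t)\quad\text{in }\mathbb R[\zeta]/(\chi).$$
Multiplication by $\zeta$ is invertible modulo $(\zeta-1)^{\nu_1}$ and nilpotent modulo $\zeta^{\nu-\nu_1}$. So this system has exactly $\nu_1$ dynamic states. $\blacksquare$

If $f$ is the $i$th unit column, we let $M$ remove the $i$th entry and say that chain $i$ is *retired*. In this case $\nu=k_i$.

### B. The cost of absorbing an input segment

Fix a positive integer $J$. We measure a list by the potential
$$\Psi(k)\doteq\sum_i\bigl(\psi(k_i)-k_i\bigr),\qquad \psi(\ell)\doteq\sum_{j=1}^J\frac{\min\{j,\ell\}}j .$$
The function $\psi$ is nondecreasing and at most $J$, and $\psi(\ell)\ge\ell\ln(J/\ell)$ for $\ell\le J$. By Lemma 5(a), any deletion satisfies
$$\Psi(k)-\Psi(k')\le\sum_{j=1}^J\frac{\delta_j}j\le J.\tag{9}$$
Retiring a chain longer than $J$ does not decrease $\Psi$.

The next lemma is the core of the proof. It will show that $d$ arbitrary inputs cost only $d+4J$ units of potential.

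**Lemma 6 (Annihilating a residual).** Let $d\ge0$. Suppose that $k_i\le J$ for all $i$, and let $v$ be a polynomial column with $\deg v_i\le k_i+d$. Then there is a finite sequence of deletions, each with $\nu\le2J$, such that

- the product of their matrices $M$ annihilates $v$,
- all remaining chains have length at most $J$, and
- $\Psi$ decreases by at most $d+4J$ in total.

*Proof.* Step 1 (construction). As long as $v\ne0$, we perform the following move on $(k,v,d)$. The value of $d$ may become negative.

If $d\le0$, put $f\doteq v$ and $\tilde v\doteq0$. Otherwise let
$$\ell\doteq\min\{k_i\mid v_i\ne0\}.$$
Choose $\ell+1$ distinct real points, none of them a zero of $v$. We require that, for every $j\le J+1$, evaluation at these points has rank $\min\{\ell+1,\dim\mathcal A_j(k)v\}$ on the space $\mathcal A_j(k)v$. Such points can be chosen one after another, since each choice has to avoid only finitely many values. Let $\omega$ be the monic polynomial with these roots, and divide with remainder:
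$$v=\omega\tilde v+f,\qquad\deg f_i\le\ell.$$
Then $f\ne0$. Since $f_i=0$ whenever $v_i=0$, we also have $f\in\mathcal E(k)$.

In both cases, delete along $f$. Lemma 5(a) with $j=J$ gives $\sum_b\min\{J,k'_b\}\ge|k'|-J$, so all new lengths are at most $2J$. Retire the chains longer than $J$, and let $v'$ consist of the remaining entries of $M\tilde v$.

If $d\le0$, then $v'=0$ and we are done. Otherwise $Mv=\omega M\tilde v$ and $\deg v'_b\le k'_b+d-\ell-1$. It thus suffices to annihilate $v'$, and we continue with $v'$ and $d-\ell-1$. Each move reduces the number of chains, so the process ends.

Step 2 (cost of one move). Suppose $v'\neq0$. Let $\ell'=k'_b$ be the least length with $v'_b\ne0$. Then $M_bv=\omega v'_b$ is a nonzero element of $\mathcal A_{\ell'+1}(k)v$. In particular, $\ell'\ge\ell$.

This element vanishes at all chosen points. Evaluation is thus not injective on $\mathcal A_{\ell'+1}(k)v$, and so it has rank $\ell+1$. Because $f$ and $v$ agree at the points,
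$$\dim\mathcal A_{\ell'+1}(k)f\ge\ell+1.$$
Moreover, $\mathcal A_{j+1}(k)\supseteq\mathcal A_j(k)+\zeta\mathcal A_j(k)$. Hence $\dim\mathcal A_j(k)f$ increases strictly with $j$ once it is positive, and $\delta_j\le\ell'-\ell$ for all $j>\ell'$. Using $\delta_j\le j$ for $j\le\ell'$, we see from (9) that the move costs at most
$$\ell'+\sum_{j=\ell'+1}^J\frac{\ell'-\ell}j\ \le\ \ell+(\ell'-\ell)+\bigl(\psi(\ell')-\psi(\ell)\bigr).\tag{10}$$

Step 3 (summation). Add (10) over all moves except the last two. After each of these moves the current value of $d$ is still positive, so the terms $\ell$ sum to at most the initial $d$. The two differences telescope and contribute at most $J$ each. By (9), the last two moves cost at most $J$ each. $\blacksquare$

### C. Proof of the lower bound

Fix a strategy. We may assume $\Lambda\ge12$, since the bound is trivial otherwise. Then $m\ge2$ and $\Lambda\le s$. Put
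$$n_0\doteq n-s,\qquad J\doteq\lceil s/\Lambda\rceil\le2s/\Lambda,\qquad d\doteq s-2J>0.$$

Step 1 (the initial system). Take $c=\min\{m-1,n_0\}$ chains whose lengths sum to $n_0$ and differ by at most one. Then
$$k_i\le\frac{3n}{\min\{m,n\}}=3se^{-\Lambda}\le J,\qquad \Psi(k)\ge\Psi_0\doteq n_0(\Lambda-\ln\Lambda-3)>0 .$$
Consider (6) with $(Ru)_i\doteq u_i-\zeta^{k_i}u_{i+1}$. Denote its coefficient vector by $x(t)\in\mathbb R^{n_0}$. The symbol $x$ keeps this meaning under all later transformations.

For this system, $[\lambda E-A\;\;B]$ has full row rank for every $\lambda\in\mathbb C$. Indeed, the image of $g\mapsto(\lambda\zeta-1)g$ is the kernel of evaluation at $1/\lambda$ if $\lambda\ne0$. For $\lambda=0$ it is the kernel of the map extracting the coefficient of $\zeta^{k_i}$ from each row $i$. These maps send $Ru$ to $(u_i-\lambda^{-k_i}u_{i+1})_i$ and $(-u_{i+1})_i$, respectively, and both vectors range over $\mathbb C^c$. Deletions preserve full row rank.

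Next we append $s$ algebraic states, governed by
$$0=\eta_1(t)-u_1(t),\qquad \eta_i(t+1)=\eta_{i+1}(t),\quad i\in[1:s-1].$$
This block has index $s$, and $\eta_i(t)=u_1(t+i-1)$. The output $y$ is obtained from $(x,\eta)$ by adding $\eta_s$ to all other entries. Thus $C$ is a fixed invertible matrix and $D=0$. The deletions below affect only the equations for $x$.

Step 2 (answering the strategy). We proceed in rounds. At the start of a round, at time $t_1\in\{0,d,2d,\dots\}$, we maintain:

1. a system for $x$ that splits into chains of length at most $J$ and a regular part of index at most $2J$;
2. a solution $x(0),\dots,x(t_1)$, $u(0),\dots,u(t_1-1)$ of that system, in which each $u(t)$ is the strategy's response to the associated outputs up to time $t-s$.

Initially $t_1=0$ and $x(0)=0$.

The strategy selects $u(t_1),\dots,u(t_1+d-1)$ from outputs before time $t_1-2J$. These inputs are therefore determined, one after another, by the earlier inputs and the states $x(t)$ with $t<t_1-2J$. Let $g$ be the current chain state, and apply Lemma 6 to
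$$v\doteq g(t_1)+R\sum_{i=0}^{d-1}u(t_1+i)\zeta^i .$$
In every deletion, make as many of the $\nu$ states dynamic as is possible without exceeding $q$ dynamic states overall. Property 1 is preserved. The old solution remains a solution, since equations were only omitted.

Formed with the new $g$ and $R$, the expression for $v$ vanishes. Hence
$$g(t_1+j)\doteq\zeta^{-j}\Bigl(g(t_1)+R\sum_{i=0}^{j-1}u(t_1+i)\zeta^i\Bigr),\qquad j\in[1:d],$$
is a polynomial column with the required degrees, and it continues the solution of the chains. Continue the dynamic states forward in time. Recompute the algebraic states backward from an arbitrary value at time $t_1+d$. As their index is at most $2J$, this leaves $x(t)$ unchanged for $t\le t_1-2J$. So property 2 holds at time $t_1+d$.

Let $\vartheta$ be the largest integer with $\vartheta(d+4J)<\Psi_0$, and stop at $t_1=\vartheta d$. The potential is still positive, so at least one chain remains. Call this overdetermined system $\mathcal S$. We have
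$$t_1-2J=(\vartheta+1)d-s\ \ge\ \Psi_0\Bigl(1-\frac8\Lambda\Bigr)-s\ \ge\ n_0(\Lambda-\ln\Lambda-12).\tag{11}$$

Step 3 (the true system). Retire all remaining chains, allocating dynamic states as before. All $n_0\ge q$ states now belong to the regular part, so exactly $q$ of them are dynamic. Together with $\eta$ we obtain a regular, R-controllable system with $n$ states, index $s$ and invertible $C$. It belongs to $\Sigma$. Since $2J<s$, every entry of $y(t)$ depends on $u_1(t+s-1)$, as claimed in Remark 2.

Run the strategy on this system, starting from the dynamic initial state of our finite solution. Let $t\le t_1$, and suppose that the inputs of the run agree with ours before time $t$. Then $x$ agrees up to time $t-2J$ and $y$ up to time $t-s$. If $t<t_1$, the inputs thus agree at time $t$ as well. By induction, the run solves $\mathcal S$ on $[0:t_1-2J]$.

Suppose that its Hankel matrix spans $W$ for some $T\le t_1-2J$. Since $L\ge2$ and $C$ is invertible, the equations of $\mathcal S$ are linear conditions on a window. They hold on all columns and hence on all of $W$. Every trajectory of the true system then solves $\mathcal S$.

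Iterating a remaining chain $i$ of $\mathcal S$ gives the identity of formal power series
$$R_i\sum_{t\ge0}u(t)\zeta^t=-g_i(0)$$
for every input. Its right-hand side has degree less than $k_i$. Full row rank forces $R_i\neq0$, so a suitable pulse at time $k_i$ violates the identity. This contradiction shows $T^\star>t_1-2J$, and (11) completes the proof. $\blacksquare$

## IV. Experiment Design for Descriptor Systems

In this section we prove the upper bound of Theorem 3. Fix a system in $\Sigma$ and put $K\doteq L+s-1$. The window $w_t$ becomes known when $u(t+K)$ has to be chosen.

### A. Closed spaces of windows

A *successor* of a finite sequence is obtained by removing its first sample and appending a new one. We call a subspace $V\subseteq W$ *closed* if each of its elements has a successor in $V$. Its *defect* is
$$\gamma(V)\doteq m-\dim\{\bar w\in V\mid\bar w\text{ is a successor of }0\}.$$
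For $\tau\ge L$, let $V^\tau$ be the space of sequences of length $\tau$ all of whose windows lie in $V$. Let $U_\tau\subseteq\mathbb R^{m\tau}$ be the space of their inputs, and let $\rho_\tau$ be its codimension.

By (O), the states of consecutive windows agree on their overlap. So each element of $V^\tau$ has a state sequence solving (2) on $[0:\tau-1]$. It is determined by its input, $z_1(0)$ and $z_2(\tau-1)$. Consequently,
$$0\le\dim V^\tau-\dim U_\tau\le n.\tag{12}$$

**Lemma 7 (Exciting the missing directions).** Let $V$ be closed with defect $\gamma$, and let $\tau\ge L$.

(a) We have $\gamma\ge0$, $\ \gamma(\tau-L)\le n+\rho_\tau$, and $\rho_{\tau+1}\le\rho_\tau+\gamma$.

(b) There is an input segment of length $\tau+\rho_\tau$ whose subsegments of length $\tau$, together with $U_\tau$, span $\mathbb R^{m\tau}$.

*Proof.* (a) By closedness, removing the last sample maps $V^{\tau+1}$ onto $V^\tau$. The kernel has dimension $m-\gamma$. Thus $\dim V^\tau=\dim V+(m-\gamma)(\tau-L)$, and (5) and (12) give the second inequality.

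Likewise, $U_{\tau+1}$ is mapped onto $U_\tau$. The increment $\dim U_{\tau+1}-\dim U_\tau$ is therefore the dimension of $\{u\in\mathbb R^m\mid(0,\dots,0,u)\in U_{\tau+1}\}$. Removing the first sample shows that these spaces are nonincreasing in $\tau$. By (12), their dimension is eventually $m-\gamma$. So every increment lies between $m-\gamma$ and $m$, which gives the other two inequalities.

(b) Start with $\tau$ zeros. Let $G$ be the sum of $U_\tau$ and the span of the subsegments obtained so far. Suppose that no choice of the next input enlarges $G$. Then $G$ contains all successors of the last subsegment and, by subtraction, all successors of $0$. Each earlier subsegment and each element of $U_\tau$ also has a successor in $G$. Hence $G$ contains all successors of all its elements, which forces $G=\mathbb R^{m\tau}$. We can therefore raise $\dim G$ in each of $\rho_\tau$ steps. $\blacksquare$

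**Lemma 8 (Leaving a closed space).** Let $V\neq W$ be closed, let $\bar w\in V$, and let $u(0),\dots,u(K-1)$ be given. There are $u(K),\dots,u(2K)$ such that no element of $V^{2K+1}$ has first window $\bar w$ and input $u$.

*Proof.* By (2) and (3), there is a surjective linear map $\Gamma:\mathbb R^q\times\mathbb R^{mK}\to W$ with $w_t=\Gamma(z_1(t),\mathbf u_{[t,t+K-1]})$.

Suppose the assertion fails. By subtraction, every input vanishing on $[0:K-1]$ belongs to an element of $V^{2K+1}$ whose first window is zero. By (O), this element has $z_1(0)=0$ and hence $z_1(K)=0$. Formula (3) is valid for it whenever $t+s\le2K$. So its window at time $K$ equals $\Gamma(0,\mathbf u_{[K,2K-1]})$. It follows that $\Gamma^{-1}(V)=Z\times\mathbb R^{mK}$ for a subspace $Z\subseteq\mathbb R^q$.

For $\xi\in Z$ and any $\mathbf u$, the window $\Gamma(\xi,\mathbf u)$ has a successor $\Gamma(\xi',\mathbf u')\in V$. Property (O) gives $\xi'=A_1\xi+B_1u(0)$. Thus $Z$ is $A_1$-invariant and contains $\operatorname{im}B_1$. R-controllability yields $Z=\mathbb R^q$, so $V=W$, a contradiction. $\blacksquare$

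### B. The strategy and its length

Let $V_t\doteq\operatorname{span}\{w_0,\dots,w_t\}$. We call $t\ge1$ a *stall* if $V_t=V_{t-1}$. In this case $V_t$ is closed, because it is spanned by $w_0,\dots,w_{t-1}$ and contains their successors. By (5), at most $mL+n$ indices $t\ge1$ are not stalls.

After applying an input segment, we *update* as follows. Let $t$ be the first stall at or after the last instant of the segment. Apply zero inputs until $w_t$ is known, and set $V\gets V_t$. The next segment starts at time $t+K$.

Define
$$\varepsilon\doteq\sqrt{K/n},\qquad h_0\doteq\lceil n/m\rceil,\qquad h_{i+1}\doteq\min\{s,\lceil(1+\varepsilon)h_i\rceil\},$$
and let $I$ be the first index with $h_I\ge s$.

**Algorithm 1: Causal experiment design.** *Input:* $n,m,s,L$.

1. Set $V=\{0\}$.
2. For $i=0,\dots,I$: apply the segment of Lemma 7(b) with $\tau=L+h_i$, and update.
3. While there is a segment as in Lemma 8 for $V$, the window $w_t$ of the last update and the inputs $\mathbf u_{[t,t+K-1]}$: apply it, and update.

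*Proof of the upper bound.* Step 1 (the loop in line 2). After pass $i$ we have $\rho_{L+h_i}=0$. Lemma 7(a) then gives $\gamma(V)\le n/h_i$ and
$$\rho_{L+h_{i+1}}\le n\,\frac{h_{i+1}-h_i}{h_i}.$$
Since $h_{i+1}-1\le(1+\varepsilon)h_i$ and $\ln(s/h_0)\le\Lambda$, we obtain
$$\sum_{i<I}\frac{h_{i+1}-h_i}{h_i}\le(1+\varepsilon)\sum_{j=h_0}^{s-1}\frac1j\le(1+\varepsilon)(1+\Lambda).$$
Moreover, $I\le1+\Lambda/\ln(1+\varepsilon)\le1+\Lambda+\Lambda/\varepsilon$.

Step 2 (the loop in line 3). This loop starts with $\gamma(V)\le\min\{m,n/s\}$. In each pass the trajectory leaves $V$. Let $w_{t'}$ be the first window outside $V$. Subtract from it a successor of $w_{t'-1}$ that lies in $V$. The result is a successor of $0$ outside $V$, so the update lowers the defect.

Defects of closed spaces are nonnegative. Hence there are at most $\min\{m,n/s\}$ passes. By Lemma 8, the loop ends with $V=W$.

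Step 3 (counting samples). The first segment has length $(m+1)(L+h_0)=O(mL+n)$. Every later segment has length at most $K+1$, apart from the terms $\rho_{L+h_{i+1}}$ estimated in Step 1. Each update takes $K-1$ steps, plus one for each non-stall it passes. Therefore
$$T^\star\le n(1+\varepsilon)(1+\Lambda)+2K\bigl(I+\min\{m,n/s\}\bigr)+O(mL+n).$$
We have $K\min\{m,n/s\}\le mL+n$ and $\varepsilon n=K/\varepsilon=\sqrt{nK}$. Thus
$$T^\star\le n\Lambda+O\bigl(\Lambda\sqrt{nK}+\Lambda K+mL+n\bigr).$$
Finally, $\Lambda\le1+\ln m\le2\sqrt m$. This gives $\Lambda\sqrt{nK}\le\Lambda\sqrt{ns}+n+mL$ and $\Lambda K\le\Lambda\sqrt{ns}+2mL$, which proves the claim. $\blacksquare$

**Remark 9 (Prior knowledge).** Algorithm 1 does not use $q$. Its analysis remains valid if $n$ and $s$ are only upper bounds for the state dimension and the index. The lower bound holds even if $n$, $q$ and $s$ are known exactly. $\square$

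### C. Example

We first illustrate one deletion. Take $k=(1,1)$, $m=3$ and $R$ as in Section III-C. Then (6) consists of the four equations
$$g_i(t)=-u_i(t),\qquad g_i(t+1)=-u_{i+1}(t),\qquad i=1,2.$$
Start from $g(0)=0$ and apply the unit vectors $e_1,e_2,e_1$. The residual is $v=(1,\zeta)^\top$, so both chains are violated. Deletion along $f=v$ gives $M=(\zeta,-1)$ and a single chain of length two:
$$g_2(t)=-u_2(t),\qquad g_1(t+1)=-u_2(t),\qquad g_2(t+1)=-g_1(t)-u_1(t)-u_3(t).$$
The states $(0,0),(0,-1),(-1,0),(0,0)$ solve this system, which is still overdetermined. For every $J\ge2$ the potential has dropped by exactly one.

To compare lengths, let $m=n$, $L=2$ and $s=\lceil\sqrt n\,\rceil$. The Hankel matrix has rank at most $3n$, and an explicit system with measured state needs $3n+1$ samples [3]. The lemma of [7] uses on the order of $n^{3/2}$ samples for $q=0$ and $n^2$ for $q=n-s$. By Corollary 4(b), for every $q\le n-s$,
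$$T^\star=\bigl(\tfrac12+o(1)\bigr)\,n\ln n .$$

## V. Conclusions

We have bounded the shortest deterministic causal experiment for regular, R-controllable descriptor systems with property (O) and index at most $n/2$. The data length in the fundamental lemma of [7] can be reduced to $O(n\Lambda+mL)$. In the regime of Corollary 4(b), the optimal length is asymptotic to $n\Lambda$, regardless of how the states divide into dynamic and algebraic ones. Thus the sample efficiency known for explicit systems cannot be attained, even up to a constant factor. The comparison is asymptotic, and we have not optimized the additive constants. The second-order term remains open, as does the leading constant when $s$ is proportional to $n$.
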